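# A Goldreich–Levin Theorem for Derivative Data and the Cost of Learning the Spectrum of Parametrized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametrized quantum circuit (PQC) with Pauli encodings outputs a trigonometric polynomial, and the number of possible frequencies is exponential in the number $N$ of inputs. Existing generalization bounds for training PQCs on derivative data take the frequencies as given. We study the cost of finding them. Let $f$ be any function in the Sobolev space $H^k$. Suppose that we receive, at uniformly random points, unbiased labels for its derivatives of each order $j\le k$, with second moments at most $L^{2j}$. We show that all integer frequencies with entries bounded by $K\le L$ and coefficient of modulus at least $\gamma$ can be found in time $(2NK)^{O(kL^2\gamma^{-2/k})}$, without choosing any input. For statistical query algorithms with noisy labels, this exponent is optimal up to an absolute constant when $\gamma\le10^{-k}$ and $N$ is large. For fixed $k$, the power $2/k$ is also optimal for statistical query algorithms with exact labels, and for all algorithms with noisy labels if learning with errors is nearly exponentially hard. As a consequence, consider PQCs with $s\le N^{1/30}$ unknown frequencies and fixed $K,L$. Learning them to constant accuracy from noisy labels has statistical query cost $N^{O(k)}$ exactly when $k=\Omega(\log s)$.

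## 1 Introduction

Many data sets in science and finance come from simulators that return derivatives along with function values. Using these extra labels is known as Sobolev training [1] or differential machine learning (DML) [2]. Parametrized quantum circuits are natural models for such data. If each of the $N$ inputs enters through $K$ Pauli rotations, the output of the circuit is [3]

$$
f_\theta(x)=\langle0|U^\dagger(x;\theta)MU(x;\theta)|0\rangle=\sum_{\omega\in\Omega}c_\omega(\theta)e^{i\omega\cdot x},\qquad\Omega\subseteq\mathbb Z_K^N:=\{-K,\dots,K\}^N .
$$

Manzano, Dechant, Tura and Dunjko [4] proved that, after a normalization of the inputs, these models approximate every function in $H^k$. Building on [5], they also derived generalization bounds for training on derivatives up to order $k$. The bounds grow with $|\Omega|$, and they control the uniform error when $k>N/2$. This condition suggests that DML should deteriorate in high dimension, and the authors asked for the threshold at which it begins to fail.

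In high dimension such bounds are useful only if $\Omega$ is a small part of the $(2K+1)^N$ possible frequencies, and the learner has to find that part. If it may choose its inputs, the Goldreich–Levin algorithm and its descendants do this in polynomial time [6–8]. From noisy function values at random inputs, locating even one frequency is as hard as learning with errors (LWE) [9, 10]. This leads to the question of how far derivative labels at random inputs can replace chosen inputs.

This paper contains two main results. The first is an algorithm. From uniformly random derivative data of order $k$ and scale $L\ge K$ (Definition 1), it finds all frequencies in $\mathbb Z_K^N$ with coefficient of modulus at least $\gamma$ in time $(2NK)^{O(\kappa)}$, where

$$
\kappa=\kappa(\gamma):=kL^2\gamma^{-2/k}.\tag{1}
$$

The target can be any function in $H^k$. It need not be sparse, periodic or generated by a PQC, and the law of the noise can be unknown. In particular, for fixed accuracy and scale, first derivatives make the problem polynomial in $N$.

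The second result is that the exponent (1) is the right one. For statistical query algorithms with noisy labels, $\gamma\le10^{-k}$ and large $N$, we prove a lower bound $N^{\Omega(\kappa)}$. For fixed $k$, the dependence on $\gamma$ persists with exact labels, even if the target is much smoother than $H^k$. With noisy labels and under an LWE assumption, the power $2/k$ is also optimal for general classical and quantum algorithms. These bounds locate a computational threshold for DML on targets with $s$ frequencies at $k\asymp\log s$.

Earlier theory of derivative data mainly concerns statistical rates [11–13], or sparse recovery in a dictionary that is handled explicitly [14]. Second moments of gradients are also the basis of active subspace methods [15]. For quantum circuits, Du, Hsieh and Tao [16] learn from values in time $N^{O(C/\epsilon)}$ when $\mathbb E\|\nabla f\|^2\le C$. In our setting $C$ can be as large as $NL^2$. Shin, Sweke and Eisert [17] learn quantum functions from chosen inputs.

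Two earlier works are closest to ours. Awasthi, Feldman and Kanade [18] allow queries near random points of the Boolean cube. They learn sparse polynomials with a logarithmic radius and show that a constant radius does not help agnostic learning. Diakonikolas and Kane [19] obtain exponents of the form $s^{1/k}$ for mixture models by covering the near-zeros of a space of degree-$k$ forms of codimension $s$. Their method starts from a moment matrix of low rank, which a general Sobolev target does not provide. We use a combinatorial dimension instead.

Section 2 presents the algorithmic results, Section 3 the lower bounds, and Section 4 the conclusions. The proofs are in Appendices A and B.

## 2 PQCs and frequency recovery

Let the input $X$ be uniform on $\mathcal X=(-a,a)^N$ with $\pi/2\le a\le\pi$. The value $a=\pi$ gives a full period, and $a=\pi/2$ is the normalization proposed in [4]. Norms $\|\cdot\|$ and inner products refer to $L^2$ of this probability measure. We write

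$$
\hat f(\omega)=\mathbb E\big[f(X)e^{-i\omega\cdot X}\big].
$$

Running times count operations on real numbers. Unless indicated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

**Definition 1 (Derivative data).** Let $f\in H^k(\mathcal X)$ be real and $L\ge1$. *Data of order $k$ and scale $L$* for $f$ are independent copies of a real random vector $(X,(Y_\alpha)_{|\alpha|\le k})$ such that

$$
\mathbb E[Y_\alpha\mid X]=D^\alpha f(X),\qquad\mathbb E\,Y_\alpha^2\le L^{2|\alpha|}.
$$

The data are *exact* if $Y_\alpha=D^\alpha f(X)$.

Exact labels are the setting of [4]. The definition also covers Monte Carlo labels as used in [2], whose errors may be correlated and may depend on $X$.

Let $K_a$ be the smallest constant such that $\|g'\|\le K_a\|g\|$ on $(-a,a)$ for all univariate complex trigonometric polynomials of degree at most $K$. Then $K\le K_a<\infty$ and $K_\pi=K$. By Fubini's theorem, every $g$ with spectrum in $\mathbb Z_K^N$ satisfies

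$$
\|D^\alpha g\|\le K_a^{|\alpha|}\|g\|.\tag{2}
$$

A PQC as above with $\|M\|\le1$ therefore gives exact data of scale $K_a$, whatever its width and depth.

**Definition 2.** A *$\gamma$-list* for $f$ is a subset of $\mathbb Z_K^N$ that contains every $\omega\in\mathbb Z_K^N$ with $|\hat f(\omega)|\ge\gamma$ and no $\omega$ with $|\hat f(\omega)|<\gamma/2$.

**Theorem 1 (Recovery of the large frequencies).** *Let $k,K\ge1$, $L\ge K$ and $\gamma,\delta\in(0,1/2]$, and let $\kappa$ be as in (1). There is a classical algorithm that, given data of order $k$ and scale $L$ for any $f\in H^k(\mathcal X)$, returns with probability at least $1-\delta$ a $\gamma$-list, together with the listed coefficients up to error $\gamma/4$. It uses*

$$
(CL)^{2k}\gamma^{-2}\big(\kappa\log(2NK)+\log(1/\delta)\big)
$$

*samples and time $(2NK)^{O(\kappa)}\log(1/\delta)$.*

Appendix A contains the proofs of all theorems in this section.

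The idea is easiest to see for $k=1$, $a=\pi$ and periodic $f$. Select $t$ coordinates and two candidate frequencies in each, with midpoints $\mu_j$. A sign vector $\sigma$ picks one candidate per coordinate. If a frequency with coefficient at least $\gamma$ makes these choices, then

$$
\Big\|\sum_j\sigma_j(\partial_j-i\mu_j)f\Big\|\ge\gamma t/2 .
$$

For random signs this norm is at most $2L\sqrt t$ on average. When $t\gg L^2/\gamma^2$, the data therefore rule out at least one of the $2^t$ choices. Ruling out one choice for every such selection leaves only $(2NK)^{O(t)}$ frequencies, and these can be enumerated. At order $k$ we replace the sum by the $k$-th elementary symmetric polynomial, and compare $\gamma\binom tk$ with $\binom tk^{1/2}$.

Theorem 1 yields a training algorithm for arbitrary targets. Let $\mathcal W_K^B$ be the set of real trigonometric polynomials with spectrum in $\mathbb Z_K^N$ and $\sum_\omega|c_\omega|\le B$. This is an integer-frequency version of the class for which Gonon and Jacquier [20] obtain dimension-free approximation rates.

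**Theorem 2 (Learning in $L^2$).** *Let $k,K,B\ge1$, $L\ge K_a$ and $\epsilon,\delta\in(0,1/2]$, and put $\kappa=kL^2(B/\epsilon)^{2/k}$. From data of order $k$ and scale $L$ for any $f\in H^k(\mathcal X)$, one can compute with probability at least $1-\delta$ a trigonometric polynomial $g$ with $O(B^2/\epsilon^2)$ frequencies in $\mathbb Z_K^N$ such that*

$$
\|f-g\|^2\le\min_{g^*\in\mathcal W_K^B}\|f-g^*\|^2+\epsilon .
$$

*This takes $(CL)^{2k}(B/\epsilon)^6\big(\kappa\log(2NK)+\log(1/\delta)\big)$ samples and time $(2NK)^{O(\kappa)}\log(1/\delta)$.*

The output has the form $g=\sum_lb_l\cos(\omega_l\cdot x+\theta_l)$ with $b_l\ge0$, so it is realized by a PQC on $O(\log(B/\epsilon))$ qubits. With $b=\sum_lb_l$, prepare $\sum_l\sqrt{b_l/b}\,|l\rangle|+\rangle$. Then apply $R_z(\omega_l\cdot x+\theta_l)$ controlled on $l$, and measure $b$ times the Pauli $X$ operator on the last qubit.

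A polynomial with $s$ frequencies and $\sum|c_\omega|^2\le1$ belongs to $\mathcal W_K^{\sqrt s}$. We can thus compete with all spectra of size $s$ at once, with exponent $O(kL^2(s/\epsilon^2)^{1/k})$. If the target itself is sparse, we also obtain uniform accuracy.

**Theorem 3 (Learning in $C^0$).** *Let $a=\pi$, $k,K\ge1$, $L\ge K$ and $\epsilon,\delta\in(0,1/2]$. Let $f$ have at most $s$ frequencies, all in $\mathbb Z_K^N$. From data of order $k$ and scale $L$, one can compute with probability at least $1-\delta$ a trigonometric polynomial $g$ with $\|f-g\|_{C^0}\le\epsilon$ in time*

$$
(2NK)^{O(kL^2(s/\epsilon)^{2/k})}\log(1/\delta).
$$

## 3 Connections between derivative order and computational cost

In this section $a=\pi$. The unconditional lower bounds use the statistical query model of Kearns [21].

**Definition 3.** A *statistical query (SQ) algorithm* with tolerance $\tau\in(0,1]$ adaptively submits at most $Q\ge1$ functions $\phi(X,Y)$ with values in $[-1,1]$. For each it receives an arbitrary number within $\tau$ of $\mathbb E\phi$. It must succeed with probability at least $2/3$ for all admissible answers. Its *cost* is $Q/\tau^2$.

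The algorithms of Section 2 can be run in this model at cost $(2NK)^{O(\kappa)}$, with the respective values of $\kappa$ (Appendix A.3). We consider three tasks, each posed for all data of order $k$ and scale $L$.

| Task | Target | Required output | Level | Exponent $\kappa$ |
|---|---|---|---|---|
| (i) | any $f\in H^k$ | a $\gamma$-list | $\gamma$ | $kL^2\gamma^{-2/k}$ |
| (ii) | at most $s$ frequencies in $\mathbb Z_K^N$ | $\Vert f-g\Vert^2\le1/20$ | $\gamma=s^{-1/2}$ | $kL^2s^{1/k}$ |
| (iii) | at most $s$ frequencies in $\mathbb Z_K^N$ | $\Vert f-g\Vert_{C^0}\le1/20$ | $\gamma=s^{-1}$ | $kL^2s^{2/k}$ |

In (ii) and (iii) the hypothesis $g$ may be any function. In (i) we set $s=2$.

**Theorem 4 (Lower bound for noisy labels).** *Let $k,K,L\ge1$, $\gamma\le10^{-k}$ and $N\ge(s\kappa)^8$. For each of the tasks (i)–(iii), every SQ algorithm has cost at least $N^{\kappa/400}$.*

Appendix B contains the proofs of all results in this section.

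For fixed $K\le L$ and in this range, the three costs are therefore $N^{\Theta(\kappa)}$. Comparing the last two rows shows that uniform accuracy at order $2k$ has the same exponent, up to a constant factor, as mean-square accuracy at order $k$.

One sample has $\binom{N+k}k$ labels, which is $N^{\Theta(k)}$ for $k\le\sqrt N$. It is thus natural to call a method efficient if its cost is $N^{O(k)}$.

**Corollary 1 (Threshold for DML).** *Fix $L\ge K\ge1$. Let $k=k(N)\ge1$ and $2\le s=s(N)\le N^{1/30}$. Each of the tasks (ii) and (iii) has an SQ algorithm of cost $N^{O(k)}$ if and only if $k=\Omega(\log s)$.*

This is compatible with the condition $k>N/2$ of [4], which controls the uniform error for general $H^k$ targets. Corollary 1 concerns the cost of finding a sparse spectrum, and here the required order depends on the size of the spectrum rather than on the dimension.

The proof of Theorem 4 hides a frequency in correlated label noise. For task (i), the target itself can play the role of that noise.

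**Theorem 5 (Lower bound for exact labels).** *Let $1\le k\le k'$ and $K=L=1$. There are $c,\gamma_0>0$, depending only on $k$ and $k'$, with the following property. Let $\gamma\le\gamma_0$ and $N\ge\gamma^{-20}$. Suppose that an SQ algorithm finds a $\gamma$-list from exact data of order $k$, for every smooth periodic $f$ with $\|D^\alpha f\|\le1$ for all $|\alpha|\le k'$. Then its cost is at least $N^{c\gamma^{-2/k}}$.*

Take $k'=k+1$. On this one class of targets, exact data of order $k$ have SQ cost $N^{\Theta_k(\gamma^{-2/k})}$, while exact data of order $k+1$ have cost $N^{\Theta_k(\gamma^{-2/(k+1)})}$. As $\gamma\to0$, each additional order gives a superpolynomial speedup.

Finally, we consider general algorithms. In *binary-secret LWE*, one has to recover a uniformly random $w\in\{0,1\}^N$ from samples $(u,\,w\cdot u+\varepsilon\bmod q)$, where $u$ is uniform in $(\mathbb Z/q\mathbb Z)^N$. We allow any modulus $2N+1\le q\le\mathrm{poly}(N)$ and any independent symmetric noise with $\mathbb E\cos(2\pi\varepsilon/q)\ge1/2$. See [22] for the relation to standard LWE.

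**Theorem 6 (Lower bound from LWE).** *Fix $k\ge0$, and let $K=L=1$ and $\gamma=\frac1{14}(k!\,N^k)^{-1/2}$. A classical or quantum algorithm that solves task (i) from noisy data in time $T$ yields an algorithm of the same kind for binary-secret LWE with running time $T\cdot\mathrm{poly}(N)$.*

Suppose that this LWE problem needs time $2^{N^{1-o(1)}}$. For $k=0$, function values alone then need nearly exponential time at the constant level $\gamma=1/14$, where gradients need only polynomial time. For $k\ge1$, no algorithm runs in time $N^{O(\gamma^{-b})}$ with a fixed $b<2/k$.

## 4 Conclusions

Derivative labels at random inputs replace chosen inputs in the search for large Fourier coefficients, at a cost governed by $kL^2\gamma^{-2/k}$. This gives a computational reason for the usefulness of DML in high dimension. At fixed accuracy and scale, gradients suffice to select the spectrum of a PQC in polynomial time. For noisy labels and SQ algorithms, the method ceases to be efficient once the order falls below the logarithm of the number of frequencies by more than a constant factor.

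The constant in our exponent is large, and we make no claim of practical efficiency. The algorithm constructs a circuit and does not optimize a prescribed ansatz. The lower bounds for tasks (ii) and (iii) use noisy labels, and the targets in Theorem 5 are not sparse. It remains open what the optimal cost is when the labels are exact and the target is exactly sparse. Correlated input coordinates are another open case.

## A Proof of Theorems 1, 2 and 3

We use two preliminary results. The first counts the frequencies that avoid a family of local patterns. The second gives a test that finds such patterns from the data.

### A.1 Boxes and their vertices

A *$t$-box* consists of a set $T$ of $t$ coordinates and, for each $j\in T$, two values $\omega_j^-<\omega_j^+$ in $\mathbb Z_K$. Its *vertices* are the sign vectors $\sigma\in\{\pm1\}^T$. A frequency $\omega$ *passes through* $\sigma$ if $\omega_j=\omega_j^{\sigma_j}$ for all $j\in T$. A set of frequencies *fills* the box if each vertex has a member of the set passing through it. The following is Natarajan's lemma [23].

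**Lemma 1.** *If $A\subseteq\mathbb Z_K^n$ fills no $t$-box, then $|A|\le(1+3K^2n)^t$.*

*Proof.* Let $\Phi(n,t)$ be the largest possible size. Then $\Phi(n,0)=0$, and $\Phi(0,t)=1$ for $t\ge1$. Let $A'$ be the projection of $A$ to the first $n-1$ coordinates. For $u<v$, let $A_{uv}$ consist of the elements of $A'$ that extend to $A$ both by $u$ and by $v$. Since $m\le1+\binom m2$, we have $|A|\le|A'|+\sum_{u<v}|A_{uv}|$. The set $A'$ fills no $t$-box, and $A_{uv}$ fills no $(t-1)$-box. There are at most $3K^2$ pairs, so

$$
\Phi(n,t)\le\Phi(n-1,t)+3K^2\,\Phi(n-1,t-1).
$$

By induction, $\Phi(n,t)\le\sum_{i<t}\binom ni(3K^2)^i\le(1+3K^2n)^t$. ∎

### A.2 A test for non-periodic targets

Set

$$
t=\big\lceil6400\,kL^2(8/\gamma)^{2/k}\big\rceil=O(\kappa),\qquad V=(3L)^k(et/k)^{k/2}.
$$

Fix a $t$-box, with midpoints $\mu_j=(\omega_j^-+\omega_j^+)/2$.

To avoid boundary terms, we mark coordinates at random. Given $(X,Y)$, draw independent bits $R_j$, $j\in T$, with

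$$
\Pr(R_j=1\mid X,Y)=\frac a\pi\cos^2(X_j)\,\mathbf 1\{|X_j|<\pi/2\}.
$$

The $R_j$ are then independent with mean $1/4$. Given $R$, the coordinates of $X$ are still independent, and each marked coordinate has density $\psi(x)=\frac2\pi\cos^2x$ on $(-\pi/2,\pi/2)$. Note that $\psi'/\psi=-2\tan$.

We identify a set of coordinates with its indicator multi-index. For $S\subseteq T$ with $|S|=k$, and for a vertex $\sigma$, define

$$
Z_S=\prod_{j\in S}R_j\sum_{A\subseteq S}Y_A\prod_{j\in S\setminus A}(-2\tan X_j-i\mu_j),\qquad W_\sigma=\sum_{S\subseteq T,\,|S|=k}Z_S\prod_{j\in S}\sigma_j .
$$

**Lemma 2.**

1. *Every vertex satisfies $\mathbb E|W_\sigma|^2\le(et/k)^kV^2$.*
2. *Some vertex satisfies $\mathbb E|W_\sigma|\le V$.*
3. *If $|\hat f(\omega)|\ge\gamma$ and $\omega$ passes through $\sigma$, then $\mathbb E|W_\sigma|\ge4V$.*

*Proof.* Since $|\mu_j|\le K\le L$,

$$
\mathbb E\big[R_j\,|2\tan X_j+i\mu_j|^2\mid X,Y\big]\le4\sin^2X_j+\mu_j^2\cos^2X_j\le4L^2 .
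$$

The term of $Z_S$ indexed by $A$ thus has $L^2$ norm at most $L^{|A|}(2L)^{k-|A|}$. Summing over $A$ gives $\mathbb E|Z_S|^2\le(3L)^{2k}$. The triangle inequality and $\binom tk\le(et/k)^k$ prove the first claim.

The average of $|W_\sigma|^2$ over all vertices equals $\sum_S|Z_S|^2$, whose expectation is at most $V^2$. This proves the second claim.

For the third claim, condition on $R$ and put $c_R=\mathbb E[f(X)e^{-i\omega\cdot X}\mid R]$. If $S$ contains an unmarked coordinate, then $Z_S=0$. Otherwise, with $\psi_S=\prod_{j\in S}\psi(x_j)$, the product rule gives

$$
\mathbb E[Z_S\mid X,R]=\frac1{\psi_S}\Big(\prod_{j\in S}(\partial_j-i\mu_j)\Big)(\psi_Sf).
$$

We multiply by $e^{-i\omega\cdot X}$ and integrate by parts once in each coordinate of $S$. The boundary terms vanish because $\psi(\pm\pi/2)=0$, and we obtain

$$
\mathbb E\big[Z_Se^{-i\omega\cdot X}\mid R\big]=i^kc_R\prod_{j\in S}(\omega_j-\mu_j).
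$$

This calculation is valid for $f$ smooth on the closed cube. It extends to $H^k$ by density, since $\psi$, $\psi'$ and the conditional densities are bounded.

Because $\omega$ passes through $\sigma$, we have $\sigma_j(\omega_j-\mu_j)\ge1/2$ for all $j\in T$. With $|R|$ the number of marks, it follows that

$$
\mathbb E\big[|W_\sigma|\mid R\big]\ge2^{-k}\binom{|R|}k|c_R| .
$$

Now $\mathbb E|c_R|\ge\gamma$ and $\mathbb E|c_R|^2\le\|f\|^2\le1$. Also $k(8/\gamma)^{2/k}\ge2\ln(8/\gamma)$, so Chernoff's bound gives $\Pr(|R|<t/8)\le e^{-t/32}\le\gamma^2/4$. By the Cauchy–Schwarz inequality, $\mathbb E\big[|c_R|\mathbf 1\{|R|\ge t/8\}\big]\ge\gamma/2$. Hence

$$
\frac{\mathbb E|W_\sigma|}V\ge\frac\gamma{2V}\Big(\frac t{16k}\Big)^k=\frac\gamma2\Big(\frac t{2304\,e\,kL^2}\Big)^{k/2}\ge4,
$$

where we used $2304\,e<6400$. ∎

### A.3 Proof of Theorems 1, 2 and 3

We estimate expectations by the median of means. For a variable with second moment at most $v^2$ and for $\eta\le v$, it achieves error $\eta$ with probability $1-\delta$ from $O(v^2\eta^{-2}\log(1/\delta))$ samples. We also use that $L^k$ and $1/\gamma$ are at most $e^{O(\kappa)}$.

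*Proof of Theorem 1.* There are at most $(3K^2N)^t$ boxes, each with $2^t$ vertices. Estimate all the numbers $\mathbb E|W_\sigma|$ to within $V/2$ from one common sample. By Lemma 2(1) and a union bound, this succeeds with probability $1-\delta/2$ using

$$
O\Big((et/k)^k\big(t\log(2NK)+\log(1/\delta)\big)\Big)
$$

samples. Here $(et/k)^k\le(CL)^{2k}\gamma^{-2}$.

In each box, *delete* a vertex with the smallest estimate. By Lemma 2(2), the deleted vertex has $\mathbb E|W_\sigma|\le2V$. By Lemma 2(3), no frequency with $|\hat f(\omega)|\ge\gamma$ passes through it.

Let $A_n\subseteq\mathbb Z_K^n$ consist of the vectors that pass through no deleted vertex of a box with $T\subseteq\{1,\dots,n\}$. For $n<t$ this condition is empty. The set $A_n$ fills no $t$-box, so $|A_n|\le(1+3K^2N)^t$ by Lemma 1. Since $A_n\subseteq A_{n-1}\times\mathbb Z_K$, we can list $A_1,\dots,A_N$ in turn in time $(2NK)^{O(t)}$. The set $A_N$ contains every $\omega\in\mathbb Z_K^N$ with $|\hat f(\omega)|\ge\gamma$.

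Finally, use fresh samples to estimate $\hat f(\omega)=\mathbb E[Y_0e^{-i\omega\cdot X}]$ to within $\gamma/4$ for all $\omega\in A_N$, with failure probability $\delta/2$. The frequencies whose estimate has modulus at least $3\gamma/4$ form a $\gamma$-list. All steps respect the stated bounds. ∎

*Proof of Theorem 2.* We use matching pursuit [24] with a search for large coefficients of the residual, in the spirit of [25]. Put $\gamma=\epsilon/(5B)$ and start with $g=0$. The error will only decrease, so $\|f-g\|\le1$ and $\|g\|\le2$ throughout. By (2), the labels $(Y_\alpha-D^\alpha g(X))/3$ are data of scale $L$ for $(f-g)/3$.

In each round we use fresh samples to look for a function $\varphi$ with

$$
\|\varphi\|\le1,\qquad\langle f-g,\varphi\rangle\ge\gamma/4.\tag{3}
$$

There are two tests.

* Apply Theorem 1 to $(f-g)/3$ at level $\gamma/3$. If the list contains some $\omega$, then the coefficient of $f-g$ at $\omega$ has modulus at least $\gamma/2$ and is known to within $\gamma/4$. The argument $\theta$ of the estimate is thus correct to within $\pi/6$, and $\varphi=\cos(\omega\cdot x+\theta)$ satisfies (3).
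* If the list is empty, estimate $\langle f-g,-g/2\rangle$ to within $\gamma/4$. If the estimate is at least $\gamma/2$, then $\varphi=-g/2$ satisfies (3).

If either test succeeds, replace $g$ by $g+\gamma\varphi/4$. This lowers $\|f-g\|^2$ by at least $\gamma^2/16$, so there are at most $16/\gamma^2$ updates. An update of the second kind only shrinks $g$, and therefore $\|g\|_{C^0}\le4/\gamma$ at all times. The variable $(Y_0-g(X))g(X)/2$ used in the second test thus has second moment $O(\gamma^{-2})$. We give each round failure probability $\delta/(16\gamma^{-2}+1)$, which yields the stated sample and time bounds.

When both tests fail, all coefficients of $f-g$ on $\mathbb Z_K^N$ have modulus below $\gamma$, and $\langle f-g,-g\rangle\le3\gamma/2$. For every $g^*\in\mathcal W_K^B$ we conclude that

$$
\|f-g\|^2-\|f-g^*\|^2\le2\langle f-g,g^*-g\rangle\le2B\gamma+3\gamma\le\epsilon.\qquad∎
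$$

*Proof of Theorem 3.* Apply Theorem 1 with $\gamma=\epsilon/s$. Since $a=\pi$, every listed frequency belongs to the spectrum of $f$. Each of the at most $s$ coefficients is either estimated to within $\gamma/4$, or is omitted and has modulus below $\gamma$. The real part of the estimated polynomial is therefore within $s\gamma=\epsilon$ of $f$ everywhere. ∎

**Remark.** The three algorithms use the data only to estimate expectations, always with $v/\eta\le e^{O(\kappa)}$. Clipping a real variable at $\pm2v^2/\eta$ changes its mean by at most $\eta/2$, and the marks can be averaged inside a query. Each real estimate is thus one statistical query of tolerance $\eta^2/(4v^2)$, and the total SQ cost is $(2NK)^{O(\kappa)}$.

## B Proof of Theorems 4, 5 and 6

We regard the inputs as points of the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The *$k$-jet* of a function at $x$ is the vector of its derivatives of order at most $k$. Put

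$$
v_\omega=\big((i\omega)^\alpha\big)_{|\alpha|\le k},\qquad\Gamma_\omega=\operatorname{Re}(v_\omega v_\omega^*).
$$

The $k$-jet of $\cos(\omega\cdot x)$ is $\operatorname{Re}(e^{i\omega\cdot x}v_\omega)$. The letter $\xi$, with or without an index, denotes a complex random variable with independent standard normal real and imaginary parts. Then $\mathbb E|\xi|=\sqrt{\pi/2}$, and $\operatorname{Re}(\xi v_\omega)$ is Gaussian with covariance $\Gamma_\omega$.

### B.1 Hiding a frequency

Let $\mathcal S$ be the set of vectors in $\{0,1\}^n$ with exactly $t\ge1$ ones. Suppose that a number $b>0$ and a covariance matrix $\Sigma$ satisfy

$$
b^2\Gamma_w\preceq\Sigma/2\qquad\text{for all }w\in\mathcal S.\tag{4}
$$

Let $P_w$ be the law of $(X,Y)$, where $X$ is uniform on $\mathbb T^n$,

$$
Y=b|\xi|\operatorname{Re}(e^{iw\cdot X}v_w)+E,\qquad E\sim\mathcal N(0,\Sigma-b^2\Gamma_w),
$$

and $X,\xi,E$ are independent. Then $\mathbb E[Y\mid X]$ is the $k$-jet of $b\sqrt{\pi/2}\cos(w\cdot x)$ at $X$. The variable $\zeta=|\xi|e^{iw\cdot X}$ has the same law as $\xi$, so $Y\sim\mathcal N(0,\Sigma)$ for every $w$. Let $P_0$ be the product of the two marginals. The next lemma uses the orthogonality method of [26].

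**Lemma 3.** *For any $\phi$ with values in $[-1,1]$, at most $3/\tau^2$ vectors $w\in\mathcal S$ satisfy $|\mathbb E_{P_w}\phi-\mathbb E_{P_0}\phi|>\tau$.*

*Proof.* The pair $(\zeta,Y)$ is jointly Gaussian. By (4), its two canonical correlations satisfy $\rho_1^2,\rho_2^2\le1/2$. Under the product of its marginals, its density with respect to that product therefore has second moment $(1-\rho_1^2)^{-1}(1-\rho_2^2)^{-1}\le4$.

Averaging this density over $|\zeta|$ gives $\ell_w=dP_w/dP_0$. By Jensen's inequality, $\mathbb E_{P_0}(\ell_w-1)^2\le3$. Moreover, $\ell_w(x,y)$ depends on $x$ only through $w\cdot x$, and its mean over $x$ is $1$ for almost every $y$.

Distinct $w,w'\in\mathcal S$ are linearly independent, so the angles $w\cdot X$ and $w'\cdot X$ are independent. The functions $\ell_w-1$ are hence orthogonal in $L^2(P_0)$. Bessel's inequality gives $\sum_w|\mathbb E_{P_w}\phi-\mathbb E_{P_0}\phi|^2\le3$. ∎

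### B.2 Proof of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Put $m=\lfloor s/2\rfloor$, $n=\lfloor N/m\rfloor$ and $t=\lfloor\kappa/100\rfloor$. Since $\gamma\le10^{-k}$, the number $\lambda=\gamma^{-2/k}/100$ is at least $1$. It follows that $t\ge\max(1,\kappa/200)$. For the tasks (i), (ii) and (iii), respectively, let

$$
\gamma_1=\gamma,\qquad\gamma_1=\frac1{4\sqrt m},\qquad\gamma_1=\frac1{4m}.
$$

In all cases $\gamma_1\le\gamma$ and $16m\gamma_1^2\le1$. Let $b=2\gamma_1$, and let $\Sigma$ be diagonal, with entry $16\gamma_1^2$ for $\alpha=0$ and $L^{2|\alpha|}$ otherwise.

We first verify (4). With $z=1/(2\lambda L^2)$ and $t\le k\lambda L^2$,

$$
\sum_{\alpha\in\mathbb N_0^t,\ |\alpha|\le k}L^{-2|\alpha|}\le(2\lambda)^k\sum_{\alpha\in\mathbb N_0^t}z^{|\alpha|}\le(2\lambda)^ke^{2zt}\le(2e\lambda)^k\le\frac1{16\gamma^2}.
$$

Hence $b^2v_w^*\Sigma^{-1}v_w\le\frac14+\frac14$. This means $b^2v_wv_w^*\preceq\Sigma/2$, and taking real parts gives (4).

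Split the coordinates into $m$ blocks of size $n$, leaving any remainder unused. Draw $w_1,\dots,w_m$ independently and uniformly from $\mathcal S$, and sample the blocks independently from $P_{w_1},\dots,P_{w_m}$. Let $Y_0$ be the sum of the $m$ value labels. For $\alpha\ne0$ supported in one block, use the label of that block. Set all other labels to zero. These are data of order $k$ and scale $L$ for

$$
f(x)=\sqrt{2\pi}\,\gamma_1\sum_{l=1}^m\cos(w_l\cdot x^{(l)}).
$$

The *reference value* of a query is its mean when all blocks have law $P_0$. Change the blocks from $P_0$ to $P_{w_l}$ one at a time, and apply Lemma 3 with tolerance $\tau/m$ to each change, conditionally on the earlier $w$'s. This shows that the mean of a fixed query differs from its reference value by more than $\tau$ with probability at most $3m^3/(\tau^2|\mathcal S|)$.

Let the oracle return the reference value whenever it is admissible, and fix the randomness of the algorithm. Except with probability $3Qm^3/(\tau^2|\mathcal S|)$, the algorithm receives only reference values and returns one fixed output.

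Now take two independent targets $f,f'$. With probability at least $1-m/|\mathcal S|$, we have $w_l\ne w_l'$ for all $l$. In that case no output is correct for both:

* In (i), the only $\gamma$-lists are $\{\pm w_1\}$ and $\{\pm w_1'\}$, respectively.
* In (ii), $\|f-f'\|^2=\pi/8>4/20$.
* In (iii), the $2m$ angles can be set independently, so $\|f-f'\|_{C^0}=\sqrt{2\pi}/2>2/20$.

A fixed output is thus correct with probability at most $(m/|\mathcal S|)^{1/2}$, and

$$
\frac23\le\frac{3Qm^3}{\tau^2|\mathcal S|}+\Big(\frac m{|\mathcal S|}\Big)^{1/2}.
$$

As $Q/\tau^2\ge1$, this forces $Q/\tau^2\ge|\mathcal S|/(10m^3)$. The assumption $N\ge(s\kappa)^8$ gives $n/t\ge N^{7/8}$ and $10m^3\le N^{3/8}$. Since $|\mathcal S|\ge(n/t)^t$, the cost is at least $N^{(7t-3)/8}\ge N^{t/2}\ge N^{\kappa/400}$. ∎

*Proof of Corollary 1.* If $k=\Omega(\log s)$, then $\kappa=O(k)$, and Theorems 2 and 3 apply in their SQ form. Otherwise $k/\log s\to0$ along a subsequence. Along it, we eventually have $\gamma\le10^{-k}$ and $(s\kappa)^8\le(L^2s^3\log s)^8\le N$. Theorem 4 then applies, and $\kappa/k\to\infty$. ∎

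### B.3 Proof of Theorem 5

We will realize $P_w$ as the law of the exact jet of a random trigonometric polynomial, and then store the randomness in additional inputs. The first step needs spectra with equal low moments. We construct them by a polynomial correction of a density, a method used for Gaussians in [27].

Draw $p$ uniformly from $[1/4,3/4]$, and then draw $\omega\in\{0,1\}^n$ with independent Bernoulli$(p)$ coordinates. Let $\nu$ be the law of $\omega$.

**Lemma 4.** *There are $t_0$ and $C_k$, depending only on $k$, with the following property. For $t_0\le t\le n$ and $w\in\mathcal S$, there is a probability measure $\nu_w$ on $\{0,1\}^n$ that has the same moments as $\nu$ up to degree $2k$ and satisfies $\nu_w(\{w\})\ge\rho:=1/(C_kt^k)$.*

*Proof.* Take $t_0\ge2k$ and put $u=(w\cdot\omega-tp)/\sqrt t$. Let $F(\omega)$ be a product of $i$ distinct coordinates in the support of $w$ and $j$ distinct coordinates outside it, with $i+j\le2k$. Then $\mathbb E[F\mid u,p]=\bar F(u,p)$, where

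$$
\bar F(u,p)=p^j\prod_{l=0}^{i-1}\frac{tp+u\sqrt t-l}{t-l}.
$$

This polynomial has degree at most $2k$, and $\bar F(\sqrt t,0)=F(w)$.

On polynomials of degree at most $2k$ in $(u,p)$, consider the bilinear form $\mathbb E[\mathbf 1\{|u|\le1\}P_1P_2]$. It depends only on $t$. By the central limit theorem, $(u,p)$ converges in law as $t\to\infty$, and the limit has a positive density on $\mathbb R\times(1/4,3/4)$. The Gram matrix of the monomials thus converges to a positive definite matrix.

All these monomials are at most $t^k$ at the point $(\sqrt t,0)$. For $t\ge t_0$ there is consequently a polynomial $H$ with $|H|\le C_kt^k$ on $[-1,1]\times[1/4,3/4]$ and

$$
\mathbb E\big[\mathbf 1\{|u|\le1\}HP\big]=P(\sqrt t,0)\qquad\text{whenever }\deg P\le2k .
$$

Reweight the law of $(p,\omega)$ by the nonnegative function $1-\rho\,\mathbf 1\{|u|\le1\}H$. Let $\nu_w$ be its $\omega$-marginal plus $\rho\,\delta_w$. Then

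$$
\int F\,d\nu_w=\int F\,d\nu-\rho\bar F(\sqrt t,0)+\rho F(w)=\int F\,d\nu .
$$

The case $F=1$ shows that $\nu_w$ has total mass one. ∎

*Proof of Theorem 5.* Let $n=\lfloor(N/2)^{1/4}\rfloor$ and $t=\lfloor c_0\gamma^{-2/k}\rfloor$, where $c_0\le1$ depends on $k,k'$ and is chosen below. For small $\gamma_0$ we have $t_0\le t\le\gamma^{-2}\le\sqrt n$. Draw $w$ uniformly from $\mathcal S$.

*A random polynomial.* With $b=\sqrt{\rho/2}$ and independent $\xi,\xi_\omega$, define on $\mathbb T^n$

$$
G(x)=b|\xi|\cos(w\cdot x)+\sum_{\omega\in\{0,1\}^n}\big(\nu_w(\{\omega\})-b^2\mathbf 1\{\omega=w\}\big)^{1/2}\operatorname{Re}(\xi_\omega e^{i\omega\cdot x}).
$$

Let $\Sigma=\sum_\omega\nu_w(\{\omega\})\Gamma_\omega$. Its entries are determined by moments of degree at most $2k$, so $\Sigma$ does not depend on $w$. It satisfies (4), because $\Sigma\succeq\rho\,\Gamma_w$. At each fixed $x$, the $k$-jet of the sum over $\omega$ has law $\mathcal N(0,\Sigma-b^2\Gamma_w)$. Given $w$, the pair formed by $X$ and the $k$-jet of $G$ at $X$ therefore has law $P_w$. Still given $w$, we also have

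$$
\mathbb E\|G\|^2=1,\qquad\mathbb E\hat G(w)=\sqrt{\pi\rho}/4,\qquad\|D^\alpha G\|\le\|G\|\ \text{ for all }\alpha .
$$

*A fixed target.* Take $n^4$ further inputs $y_{lj}$, with $l\le n$ and $j\le n^3$, and leave any remaining inputs unused. Let $M_l=\sum_j\sin y_{lj}$. Fix a smooth even function $\eta:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Put

$$
\chi(y)=\prod_{l=1}^n\eta(M_l),\qquad\sigma(y)=(\operatorname{sign}M_l)_{l\le n}.
$$

The Berry–Esseen theorem gives $\Pr(|M_l|\le2)=O(n^{-3/2})$, so $\mathbb E\chi\ge1/2$ for large $n$. By symmetry, $\sigma(y)$ is uniform and independent of $\chi(y)$.

A partial derivative of order at most $k'$ affects at most $k'$ factors of $\chi$, and all derivatives of $M_l$ of positive order are bounded by $1$. Hence $|D^\beta\chi|\le C'$ for $|\beta|\le k'$, where $C'\ge1$ depends only on $k'$.

Given $w$, draw an independent copy $G_\sigma$ of $G$ for each $\sigma\in\{\pm1\}^n$, and set

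$$
f(x,y)=\frac{\chi(y)}{10C'}\,G_{\sigma(y)}(x).
$$

This function is smooth, since $\chi$ vanishes near every point where $\sigma$ changes. For $|\alpha|\le k'$,

$$
\|D^\alpha f\|^2\le\frac{2^{-n}}{100}\sum_\sigma\|G_\sigma\|^2,\qquad\hat f(w,0)=\frac{\mathbb E\chi}{10C'}\,2^{-n}\sum_\sigma\hat G_\sigma(w).
$$

By Markov's inequality, the first bound is at most $1$ with probability at least $0.99$. The average of the $\hat G_\sigma(w)$ has variance at most $2^{-n}$. By Chebyshev's inequality, its modulus is at least $\sqrt\rho/4$ except with probability $64\cdot2^{-n}/\rho$.

Choose $c_0$ so that $\sqrt\rho\ge80C'\gamma$. For small $\gamma_0$, with probability at least $0.98$, the target $f$ then lies in the required class and has $|\hat f(w,0)|\ge\gamma$.

*The queries.* The exact $k$-jet of $f$ at $(x,y)$ is a fixed function of $y$ and of the $k$-jet of $G_{\sigma(y)}$ at $x$. Substitute this function into a query $\phi$, and average over $y$ and the unused inputs. This defines a query $\tilde\phi$ for the laws $P_w$, which does not depend on $w$.

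Given $w$, the mean of $\phi$ on the exact data of $f$ is an average of $2^n$ independent variables in $[-1,1]$, one for each $G_\sigma$. Its expectation is $\mathbb E_{P_w}\tilde\phi$, and its variance is at most $2^{-n}$. By Chebyshev's inequality and Lemma 3, it differs from $\mathbb E_{P_0}\tilde\phi$ by more than $\tau$ with probability at most

$$
\frac4{\tau^22^n}+\frac{12}{\tau^2|\mathcal S|}\le\frac{16}{\tau^2|\mathcal S|}.
$$

Let the oracle answer $\mathbb E_{P_0}\tilde\phi$ whenever this is admissible. The list produced from these answers does not depend on $w$. By Parseval's identity, a correct list has at most $4/\gamma^2$ elements. A fixed list of that size contains $(w,0)$ with probability at most $4/(\gamma^2|\mathcal S|)$. Therefore

$$
\frac23\cdot0.98\le\frac{16Q}{\tau^2|\mathcal S|}+\frac4{\gamma^2|\mathcal S|}.
$$

Since $|\mathcal S|\ge n^{t/2}$, the last term is at most $0.1$ for small $\gamma_0$. We obtain $Q/\tau^2\ge n^{t/2}/32\ge N^{c\gamma^{-2/k}}$. ∎

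### B.4 Proof of Theorem 6

We convert each LWE sample $(u,y)$ into one sample of derivative data.

First we make the input continuous. Let $d_1,\dots,d_N$ be independent, with the Fejér density whose Fourier multipliers are $\max\{0,1-|l|/(q-1)\}$. Put

$$
z=2\pi u/q+d\in\mathbb T^N,\qquad b=\cos(2\pi y/q).
$$

For $l\in\mathbb Z^N$, averaging over $u$ shows that $\mathbb E\,e^{-il\cdot z}$ vanishes unless $l\equiv0\pmod q$. Likewise, $\mathbb E[b\,e^{-il\cdot z}]$ vanishes unless $l\equiv\pm w\pmod q$. Averaging over $d$ removes every $l$ with some $|l_j|\ge q-1$. Only $l=0$ remains in the first case, and only $l=\pm w$ in the second. Thus $z$ is uniform, and

$$
\mathbb E[b\mid z]=\beta\cos(w\cdot z),\qquad\beta=\Big(1-\frac1{q-1}\Big)^{|w|}\,\mathbb E\cos\frac{2\pi\varepsilon}q\ge\frac14,
$$

where $|w|$ is the number of ones in $w$.

Next we produce derivative labels by the likelihood ratio method [28]. Let $h$ be an independent standard Gaussian vector in $\mathbb R^N$, and let $A=(k!\,N^k)^{-1/2}$. With $\mathrm{He}_\alpha$ the probabilists' Hermite polynomials, set

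$$
X=z+h/\sqrt N\pmod{2\pi},\qquad Y_\alpha=A\,b\,(-\sqrt N)^{|\alpha|}\,\mathrm{He}_\alpha(h).
$$

Then $X$ is uniform and independent of $h$, and $\mathbb E\,Y_\alpha^2\le A^2N^{|\alpha|}\alpha!\le1$. Moreover, $\mathbb E[b\mid X,h]=\beta\cos(w\cdot X-w\cdot h/\sqrt N)$. Gaussian integration by parts, $\mathbb E[\mathrm{He}_\alpha(h)F(h)]=\mathbb E\,D^\alpha F(h)$, now gives $\mathbb E[Y_\alpha\mid X]=D^\alpha f(X)$ for

$$
f(x)=A\beta\,e^{-|w|/(2N)}\cos(w\cdot x).
$$

We have $|\hat f(w)|\ge A/(8\sqrt e)\ge A/14=\gamma$, and all coefficients outside $\{\pm w\}$ vanish. The only $\gamma$-list is therefore $\{\pm w\}$, which reveals the secret. For fixed $k$, each sample is converted in time $\mathrm{poly}(N)$. ∎
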